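# A DICHOTOMY FOR SUPERFAST SOLVERS BEYOND TOEPLITZ-PLUS-HANKEL SYSTEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Toeplitz, Hankel and Toeplitz-plus-Hankel matrices are the solutions of partial difference equations whose characteristic polynomials are $xy-1$, $x-y$ and their product. We consider the $N\times N$ matrices defined in this way by any fixed complex polynomial $p(x,y)$ without repeated or univariate factors. If $p$ divides a nonzero polynomial $f_1(x)g_2(y)-f_2(x)g_1(y)$, every nonsingular system in the class can be solved with $O(N\log^2N)$ operations. For every other $p$, each invertible displacement operator has full rank on some member of the class. Moreover, an algorithm that merely halves the residual for every nonsingular member needs $\Omega(N^{\omega/2})$ operations in the worst case, where $\omega$ is the exponent of matrix multiplication. Hence, unless $\omega=2$, displacement structure is necessary as well as sufficient for these classes to have a superfast solver. If the curve $p=0$ carries no invariant measure, an exact solver also gives, with precomputed constants, an approximate solver for arbitrary sparse systems. All counts refer to exact arithmetic.

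## 1. Introduction

Inverse scattering in a layered medium leads to linear systems whose matrix is a sum of two waves, $A_{ij}=t_{i-j}+h_{i+j}$ [5]. A fast matrix-vector product passes from two summands to their sum, but a fast solver need not. For Toeplitz-plus-Hankel matrices it does. Merchant and Parks [21] reduced such systems to block Toeplitz form. Ku and Kuo [17] constructed the preconditioner $K_T+JK_H$ from two circulants and the reversal matrix $J$, and studied the resulting $O(N\log N)$ method for rational generating functions. Their preconditioner can be inverted by FFT because $J$ couples a frequency $z$ only to $1/z$, so that the frequencies fall into closed groups of two. This raises the question of whether such closure is a convenience of one method or the reason that fast solution is possible at all.

The known superfast direct solvers for these matrices can be described by displacement structure [13], [23], which means that $FA-AG$ has small rank for suitable fixed $F$ and $G$. The admissible operators have been enlarged to block companion matrices [4] and quasiseparable matrices [8], and the classical cases now have deterministic $O(N\log^2N)$ solvers [15]. Lev-Ari and Kailath [20] considered displacements given by a general bivariate kernel and obtained a Schur recursion for kernels of rank two. De Sa et al. [8] describe the search for the largest class with nearly linear multiplication and solution as a guiding problem of the subject. These works provide algorithms, not lower bounds. The negative results closest to ours concern particular families of preconditioners for multilevel matrices [24], and reductions from general sparse systems to special sparse systems [19].

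We study all classes of matrices whose entries obey a difference equation with constant coefficients, provided that its characteristic polynomial $p$ has no repeated or univariate factor. We say that $p$ is of *finite type* if $f(x)=g(y)$ on the curve $p=0$ for some nonconstant rational functions $f$ and $g$. This is the general form of the closure used by Ku and Kuo, for which $f(z)=g(z)=z+1/z$. We prove the following.

1. For finite type, the class has bounded displacement rank and an $O(N\log^2N)$ solver (Theorem 1).
2. Otherwise, every invertible displacement operator has rank $N$ on some member (Theorem 2). Every algorithm that reduces the residual by a fixed factor for all nonsingular members needs $\Omega(N^{\omega/2})$ operations (Theorem 3).
3. If the curve has no invariant measure, the approximate solution of a sparse system with $n$ nonzeros reduces to one exact solution in the class. Its order exceeds $n$ by a factor polylogarithmic in $n$, the condition number and the reciprocal error. The reduction uses constants that depend on the sparsity pattern (Theorem 4).

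A nearly linear solver for even one class of infinite type would therefore prove $\omega=2$. At present one knows $\omega<2.372$ [10], and a preprint claims $\omega\le 9/4$ [22]. The lower bound concerns a single right-hand side and places no restriction on the preconditioner or the Krylov method. It is, however, a worst-case bound over all nonsingular members. It does not exclude methods whose cost depends on the condition number or on the smoothness of a generating function.

The main idea is to expose a hidden second dimension. When the frequencies do not close up, they form arbitrarily long chains. We place a nested sequence of small discs around each frequency in a chain. Position in the chain and size of the disc then become the coordinates of a planar lattice, on which the class can imitate arbitrary couplings between neighbors. A lattice with $O(m^2)$ sites can hold a dense matrix of order $m$.

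The classes and the computational model are defined in §2. The solver is given in §3, and the negative results are proved in §4. Examples follow in §5, including a description of all extensions of the Toeplitz-plus-Hankel class that are of finite type.

## 2. Construction of the matrix classes

A *stencil* is a nonconstant squarefree polynomial $p=\sum p_{kl}x^ky^l\in\mathbb C[x,y]$ each of whose irreducible factors involves both variables. Let $d_1$ and $d_2$ be its degrees in $x$ and $y$. We denote by $\mathcal A_N(p)$ the space of matrices $A=(A_{ij})_{0\le i,j<N}$ such that

$$\sum_{k,l}p_{kl}A_{i+k,j+l}=0,\qquad 0\le i<N-d_1,\quad 0\le j<N-d_2. \tag{2.1}$$

The stencil is fixed, and implied constants may depend on it.

Associate with any matrix $A$ the linear functional $\Lambda_A(x^iy^j)=A_{ij}$ on polynomials of degree less than $N$ in each variable. Then (2.1) says that $\Lambda_A$ annihilates the multiples of $p$ in this space. By duality, for $q$ in this space,

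$$\Lambda_A(q)=0\ \text{ for all }A\in\mathcal A_N(p)\quad\Longleftrightarrow\quad p\mid q. \tag{2.2}$$

It follows that $\mathcal A_N(p_1p_2)=\mathcal A_N(p_1)+\mathcal A_N(p_2)$ for coprime stencils. In particular, $(xy-1)(x-y)$ defines the Toeplitz-plus-Hankel matrices.

With $v(z)=(1,z,\dots,z^{N-1})^T$, we have

$$v(x)v(y)^T\in\mathcal A_N(p)\qquad\text{whenever }p(x,y)=0. \tag{2.3}$$

A sum of $N$ such matrices with distinct $x$'s and distinct $y$'s is nonsingular. The nonsingular members are thus dense in $\mathcal A_N(p)$.

The stencil is of *finite type* if it divides a nonzero polynomial

$$q(x,y)=f_1(x)g_2(y)-f_2(x)g_1(y), \tag{2.4}$$

and of *infinite type* otherwise. A stencil cannot divide a nonzero product of univariate polynomials. Hence, in the first case, $f=f_1/f_2$ and $g=g_1/g_2$ are well defined and nonconstant.

The *frequency graph* of $p$ is the bipartite graph on two copies of $\mathbb C$ in which $x$ is joined to $y$ when $p(x,y)=0$. Let $k_0$ be the algebraic closure of the field generated by the coefficients of $p$. A vertex is *generic* if it lies outside this countable field. Since $p$ has no univariate factor, every vertex has finite degree, and the neighbors of a generic vertex are generic. Also, $p$ is coprime to each of $p_x$ and $p_y$, so its common zeros with either lie in $k_0^2$. Thus $p_xp_y\ne0$ on every edge between generic vertices.

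The following fact is classical in the theory of correspondences [6], [12]. We include a proof that allows reducible $p$.

**LEMMA 1.** *If $p$ is of infinite type, the component of every generic $x$-vertex is infinite.*

*Proof.* Suppose that the component of a generic $x_0$ is finite, and let $X$ be its set of $x$-vertices. Some coefficient $s$ of $\prod_{x\in X}(t-x)$ lies outside $k_0$. An automorphism of $\mathbb C$ over $k_0$ acts on the graph. If it sends one vertex of this component into the component, then it permutes $X$ and fixes $s$.

Consequently $s\in k_0(z)$ for every vertex $z$ of the component. Write $s=f(x_0)=g(y_0)$, where $y_0$ is a neighbor of $x_0$ and $f,g$ are nonconstant rational functions over $k_0$. Any other neighbor $y$ is the image of $y_0$ under an automorphism over $k_0$, and hence $g(y)=s$.

The numerator $q$ of $f(x)-g(y)$ therefore vanishes at $(x_0,y)$ for all roots $y$ of $p(x_0,\cdot)$, and these roots are simple. Since $x_0$ is transcendental over $k_0$, $p$ divides $q$ in $k_0(x)[y]$. By Gauss's lemma it does so in $k_0[x,y]$, which is a contradiction. □

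An *algorithm* means a deterministic computation tree that performs $+,-,\times,/$ and sign tests on real numbers at unit cost. Complex numbers are pairs of reals, and arbitrary stored constants are allowed. The cost is the largest number of steps on any input.

For the upper bound, $A$ is given by its *frame*, consisting of its first and last $d_1$ rows and its first and last $d_2$ columns. For the lower bound, any linear functions of the entries may be supplied free of charge. All vector and matrix norms are 2-norms.

## 3. Computational complexity for finite type

We use the standard fact that a Vandermonde matrix of order $N$ with distinct nodes, its transpose and their inverses can be applied to a vector with $O(N\log^2N)$ operations [23]. The next lemma rests on the Graeffe iteration of Bostan and Mori, in the bivariate form due to Kinoshita and Li [16].

**LEMMA 2.** *For any stencil $p$ and any $A\in\mathcal A_N(p)$, the products $Aw$ and $A^Tw$ can be computed from the frame with $O(N\log^2N)$ operations.*

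*Proof.* Put $\hat A=\sum A_{ij}x^{N-1-i}y^{N-1-j}$ and $w(y)=\sum w_jy^j$. The coefficient of $y^{N-1}$ in $\hat A\,w(y)$ is a polynomial in $x$ that lists the entries of $Aw$.

The coefficient of $x^{N-1-i}y^{N-1-j}$ in $p\hat A$ is the sum in (2.1), with entries outside the matrix taken as zero. It can be nonzero only when $(i,j)$ is outside the range in (2.1), and then it involves only the frame. Thus $p\hat A$ is a known sum of at most $2(d_1+d_2)$ products $r(x)s(y)$. For each product it suffices to find the coefficient of $y^{N-1}$ in

$$s(y)w(y)/p(x,y)\in\mathbb C(x)[[y]].$$

To extract the coefficient of $y^n$ from $U/P$, multiply $U$ and $P$ by $P(x,-y)$. The new denominator is even in $y$. Keep the terms of the numerator that have the parity of $n$ and degree at most $n$. This gives the same problem in $y^2$, with $\lfloor n/2\rfloor$ in place of $n$.

After $k$ steps the degrees are $O(2^k)$ in $x$ and $O(1+N/2^k)$ in $y$. Each of the $O(\log N)$ steps therefore costs $O(N\log N)$. At $n=0$ the answer is $U(x,0)/P(x,0)$, with the same denominator for all the products. We multiply by the factors $r(x)$, add, and perform one exact polynomial division. The transpose is treated symmetrically. □

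**THEOREM 1.** *Let $p$ be a stencil of finite type. There are matrices $F,G$ with disjoint spectra such that $\operatorname{rank}(FA-AG)=O(1)$ for all $A\in\mathcal A_N(p)$. Every nonsingular system $Au=b$ in this class can be solved with $O(N\log^2N)$ operations.*

*Proof.* Let $q$ in (2.4) have degrees $r_1$ and $r_2$. Choose nodes $\xi_1,\dots,\xi_N$ and $\eta_1,\dots,\eta_N$ such that $f_2(\xi_k)g_2(\eta_l)\ne0$ and the $2N$ values $f(\xi_k)$, $g(\eta_l)$ are distinct. Let $V_\xi$ and $V_\eta$ have rows $v(\xi_k)^T$ and $v(\eta_l)^T$. Define $B$ and $\tilde B$ by

$$A=V_\xi^TBV_\eta,\qquad \tilde B_{kl}=q(\xi_k,\eta_l)B_{kl}.$$

For $i<N-r_1$ and $j<N-r_2$,

$$(V_\xi^T\tilde BV_\eta)_{ij}=\Lambda_A(x^iy^jq)=0.$$

So $V_\xi^T\tilde BV_\eta$ vanishes outside its last $r_1$ rows and last $r_2$ columns. By (2.4), $\tilde B$ is a difference of two diagonal scalings of $B$. Lemma 2 therefore gives these rows and columns, and with them a factorization of $\tilde B$ of inner dimension $r_1+r_2$, in $O(N\log^2N)$ operations.

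Now

$$\bigl(f(\xi_k)-g(\eta_l)\bigr)B_{kl}=\frac{\tilde B_{kl}}{f_2(\xi_k)g_2(\eta_l)}.$$

Thus $B$ is Cauchy-like, with known generators of bounded length and $2N$ distinct nodes. Such systems can be solved deterministically with $O(N\log^2N)$ operations [15, Theorem 1.1]. Two Vandermonde solves then give $u$. The first assertion holds with

$$F=V_\xi^T\operatorname{diag}(f(\xi_k))V_\xi^{-T},\qquad G=V_\eta^{-1}\operatorname{diag}(g(\eta_l))V_\eta.\qquad\square$$

## 4. Analysis of the stencils of infinite type

By Lemma 2, multiplication is fast for every stencil. We now show that solution behaves differently when the type is infinite.

### 4.1. Absence of displacement structure

A *displacement operator* is a map $\nabla A=F_1AG_2-F_2AG_1$ on $\mathbb C^{N\times N}$. This includes the Sylvester and Stein forms. Nothing is assumed about the structure of the four $N\times N$ coefficient matrices. We use an observation of Flanders [11] on spaces of singular matrices.

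**THEOREM 2.** *Let $p$ be a stencil of infinite type, and let $\nabla$ be an invertible displacement operator. Then $\nabla A$ has rank $N$ for some $A\in\mathcal A_N(p)$.*

*Proof.* Suppose that the largest rank is $r<N$, attained at $A_0$. Choose bases in which $\nabla A_0=I_r\oplus0$. For $A\in\mathcal A_N(p)$, all minors of order $r+1$ of $\nabla(A_0+tA)$ vanish. Their terms linear in $t$ show that the lower right block of $\nabla A$ is zero. Hence there are nonzero vectors $u,w$ with $u^T(\nabla A)w=0$ throughout the class.

In the original bases, put $f_k(x)=u^TF_kv(x)$ and $g_k(y)=v(y)^TG_kw$, and form $q$ as in (2.4). Then $\Lambda_A(q)=u^T(\nabla A)w$ for every $N\times N$ matrix $A$. Since $\nabla$ is onto, $q\ne0$. By (2.2), $p$ divides $q$, contrary to the hypothesis. □

### 4.2. The lower bound for arbitrary algorithms

The proof has four steps.

*Step 1:* Show that the class degenerates to the matrices supported on a planar lattice (Lemma 3).

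*Step 2:* Place a dense matrix on such a lattice (Lemma 4).

*Step 3:* Extract from a solver a cheap nonzero polynomial that vanishes on the singular members (Lemma 5).

*Step 4:* Pass to the limit and obtain an algorithm for matrix multiplication (Lemma 6, Theorem 3).

A *site* is a pair $(s,i)$ of nonnegative integers with $s+i$ even. We call $s$ its layer. Sites $(s,i)$ and $(s',i')$ are *neighbors* if $|s-s'|=|i-i'|=1$. Choose $N$ sites in even layers to index rows and $N$ sites in odd layers to index columns. The matrices whose nonzero entries join neighbors form a *lattice space* of order $N$.

**LEMMA 3.** *Let $p$ be of infinite type, and let $\mathcal W$ be a lattice space of order $N$. For small $\epsilon>0$ there are linear maps $A_\epsilon:\mathcal W\to\mathcal A_N(p)$ and nonsingular matrices $\Phi_\epsilon,\Psi_\epsilon$ such that*

$$\lim_{\epsilon\to0}\Phi_\epsilon^TA_\epsilon(W)\Psi_\epsilon=W,\qquad W\in\mathcal W.$$

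*Proof.* By Lemma 1 there is a simple path $z_0,z_1,\dots,z_S$ of generic vertices, where $S$ is the largest layer used. Even indices belong to $x$-vertices and odd indices to $y$-vertices. Both partial derivatives of $p$ are nonzero on each edge. The implicit function theorem gives holomorphic germs $z_s(t)$ with $z_s(0)=z_s$ and $z_s'(0)\ne0$, such that $z_s(t)$ and $z_{s+1}(t)$ are adjacent for all small $t$.

Let $e$ be a pair of neighboring chosen sites, $(s,i)$ for a row and $(s',i')$ for a column. Assign to it the point

$$x_e=z_s(\epsilon^{\,i+i'+3}),\qquad y_e=z_{s'}(\epsilon^{\,i+i'+3})$$

of the curve. For each chosen site put

$$\chi_{s,i}(z)=\frac{1}{1-(z-z_s)/\epsilon^{2i+1}}.$$

Fix a row site $(s,i)$. If the row site of $e$ is $(s,j)$, then $|x_e-z_s|$ has exact order $\epsilon^{2j+2}$ or $\epsilon^{2j+4}$. Hence $\chi_{s,i}(x_e)\to1$ for $j\ge i$, and $\chi_{s,i}(x_e)\to0$ for $j\le i-2$. If the row site of $e$ is in another layer, then $x_e$ stays away from $z_s$, and the limit is again zero.

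Let $(s,i^+)$ be the next chosen site in the same layer. Put $\phi_{s,i}=\chi_{s,i}-\chi_{s,i^+}$, omitting the second term if there is no such site. For every row site $a$,

$$\phi_a(x_e)\to\begin{cases}1,&a\text{ is the row site of }e,\\0,&\text{otherwise.}\end{cases} \tag{4.1}$$

The same construction gives functions $\psi_b$ for the column sites.

Let $Q$ be the monic polynomial whose roots are the $N$ poles $z_s+\epsilon^{2i+1}$ of the row functions. For small $\epsilon$ these poles are distinct and differ from every $x_e$. The polynomials $Q\chi_a$ are nonzero multiples of a Lagrange basis. The $Q\phi_a$ are obtained from them by a unit triangular transformation. Their coefficient vectors therefore form the columns of a nonsingular matrix $\Phi_\epsilon$. Define $R$ and $\Psi_\epsilon$ in the same way for the columns, and set

$$A_\epsilon(W)=\sum_e W_e\,\frac{v(x_e)v(y_e)^T}{Q(x_e)R(y_e)}.$$

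This matrix belongs to the class by (2.3). The $(a,b)$ entry of $\Phi_\epsilon^TA_\epsilon(W)\Psi_\epsilon$ is $\sum_eW_e\phi_a(x_e)\psi_b(y_e)$, which tends to $W_{ab}$ by (4.1). □

The next construction writes down the equations of a systolic array [18].

**LEMMA 4.** *If $N\ge12m^2$, there is an affine map $M\mapsto W(M)$ from $\mathbb C^{m\times m}$ into a lattice space of order $N$ such that $\det W(M)=\pm\det M$.*

*Proof.* Start with the list $(a_1,\dots,a_m,c_1,\dots,c_m)$, where all $c_i=0$, and perform $2m-1$ rounds. In round $i+m-j$ the items $a_j,c_i$ occupy positions $i+j-1$ and $i+j$. Add $M_{ij}a_j$ to $c_i$ and interchange the two items. The pairs treated in one round are disjoint, and the final list is $(Ma,a)$.

Since

$$\begin{bmatrix}\mu&1\\1&0\end{bmatrix}=\begin{bmatrix}1&\mu-1\\0&1\end{bmatrix}\begin{bmatrix}1&0\\1&-1\end{bmatrix}\begin{bmatrix}1&1\\0&1\end{bmatrix},$$

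the process is a product $E_K\cdots E_1$ of $K=6m-3$ bidiagonal matrices, each affine in $M$. Put $u_0=(a,0)$ and consider the equations

$$u_r-E_ru_{r-1}=0\quad(1\le r\le K),\qquad (u_K)_k=0\quad(1\le k\le m)$$

in the unknowns $a,u_1,\dots,u_K$. This is a square system of order $12m^2-5m$. The first $K$ block equations are unit triangular in $u_1,\dots,u_K$, and their elimination leaves $M$. The determinant is therefore $\pm\det M$.

Place the unknown $(u_r)_k$ at $(2r+1,2k-1)$, with $k\le m$ when $r=0$. Place equation $k$ of block $r$ at $(2r,2k)$ if $E_r$ is upper bidiagonal, and at $(2r,2k-2)$ if it is lower bidiagonal. Place the last $m$ equations at $(2K+2,2k)$. Every equation then involves only its neighbors. Finally, increase the order to $N$ by adding isolated pairs of neighbors with entry one. □

Fix $0\le\theta<1$. A *$\theta$-solver* for $\mathcal A_N(p)$ is an algorithm which, for every nonsingular member $A$ and every $b$, returns $\tilde u$ with

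$$\|A\tilde u-b\|\le\theta\|b\|. \tag{4.2}$$

A polynomial has *multiplicative cost* at most $\ell$ if it can be computed without division by $\ell$ multiplications, constants and linear combinations being free. An affine substitution does not increase this cost.

**LEMMA 5.** *If $\mathcal A_N(p)$ has a $\theta$-solver of cost $L$, then some nonzero complex polynomial $D$ on $\mathcal A_N(p)$, of multiplicative cost at most $3L$, vanishes on all singular members.*

*Proof.* Let $\Sigma$ be the algebraic set of singular members. For $w\ne0$, the map $A\mapsto Aw$ from the class to $\mathbb C^N$ is onto. Otherwise (2.2) would make $p$ divide a nonzero product $u(x)w(y)$. The pairs $(A,w)$ with $Aw=0$ thus form a vector bundle over $\mathbb C^N\setminus\{0\}$, and its image $\Sigma$ is irreducible. The smooth part $\Sigma_0$ of $\Sigma$ is consequently a connected complex manifold, dense in $\Sigma$.

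Near a point of $\Sigma_0$ where the rank is largest, the range of $A\in\Sigma_0$ varies continuously. So there is a nonempty open set $\Omega\subset\Sigma_0\times\mathbb C^N$ on which

$$\operatorname{dist}(b,\operatorname{range}A)>\theta\|b\|. \tag{4.3}$$

The finitely many paths of the algorithm divide the admissible inputs into semialgebraic sets. The closures of their interiors cover $\mathcal A_N(p)\times\mathbb C^N$. Hence there is a path, followed on an open set $U$, such that $\overline U$ contains a nonempty open subset $\Omega'$ of $\Omega$.

Along this path, represent each quantity by a numerator and a denominator. One arithmetic operation on such pairs takes at most three multiplications. The $2N$ real outputs are therefore quotients $P_j/Q_j$ of real polynomials, where each $Q_j$ is nonzero on $U$ and has multiplicative cost at most $3L$.

At every point of $\Omega'$ some $Q_j$ vanishes. Otherwise we could pass to the limit from $U$ in (4.2) and contradict (4.3). Thus one denominator $Q$ vanishes on a nonempty open subset of $\Omega'$. By real analyticity and continuity, it vanishes on $\Sigma\times\mathbb C^N$. Fix $b$ so that $Q(\cdot,b)\not\equiv0$.

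It remains to remove complex conjugation. In complex linear coordinates $a$ on the class, write $Q(a,b)=\tilde Q(a,\bar a)$. The polynomial $\tilde Q$ is nonzero and also has multiplicative cost at most $3L$. On $\Sigma_0\times\Sigma_0$, the function $\tilde Q(a,\bar c)$ is holomorphic in $a$, antiholomorphic in $c$, and zero for $a=c$. It therefore vanishes on all of $\Sigma\times\Sigma$.

If $\tilde Q(\cdot,\bar c)\not\equiv0$ for some $c\in\Sigma$, take this polynomial as $D$. Otherwise choose $a$ with $\tilde Q(a,\cdot)\not\equiv0$ and take $D(c)=\overline{\tilde Q(a,\bar c)}$. □

The following lemma is, up to constants, a theorem of Andrews [1]. We give a proof in the form needed here. It uses three standard results.

- A connected solvable algebraic group acting on a nonempty projective variety has a fixed point [3].
- A polynomial of multiplicative cost $\ell$ and all its first derivatives can be computed together by $3\ell$ multiplications [2].
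- If the tensor $\operatorname{tr}(XYZ)$ of $n\times n$ matrix multiplication is a limit of complex tensors of rank at most $r$, then $n^\omega\le r$. This is Bini's theorem [7, Chapters 15 and 20].

**LEMMA 6.** *Let $m=3n$. Suppose that a nonzero polynomial on $\mathbb C^{m\times m}$ vanishes on the singular matrices and is a limit of polynomials of multiplicative cost at most $\ell$. Then $n^\omega\le6\ell$.*

*Proof.* The polynomials of multiplicative cost at most $\ell$ have degree at most $2^\ell$. They form a constructible set, since they are parametrized polynomially by the constants in the computation. Their Euclidean closure is therefore Zariski closed. The members of this closure that vanish on singular matrices form a closed cone, invariant under $D(M)\mapsto D(SMT)$ for nonsingular $S,T$.

Apply the fixed point theorem with $S$ lower triangular and $T$ upper triangular. We obtain a nonzero $D$ in the cone that these substitutions change only by a scalar. The characters of a triangular group are Laurent monomials in the diagonal entries. Triangular factorization of a generic $M$ therefore gives, after scaling $D$,

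$$D(M)=\prod_{i=1}^m h_i^{\lambda_i}=\prod_{i=1}^m(\det M_i)^{\lambda_i-\lambda_{i+1}}.$$

Here $M_i$ is the leading submatrix of order $i$, the $h_i$ are the pivots, the $\lambda_i$ are integers, and $\lambda_{m+1}=0$. The leading minors are distinct irreducible polynomials, and $\det M$ divides $D$. Hence $\lambda_1\ge\dots\ge\lambda_m\ge1$.

Substitute

$$M=\begin{bmatrix}I&Y&0\\0&I&Z\\X&0&I\end{bmatrix}.$$

The first $2n$ pivots equal one, and the remaining Schur complement is $I+XYZ$. Thus

$$D=1+\sum_{i=1}^n\lambda_{2n+i}(XYZ)_{ii}+\text{terms of degree at least six}.$$

After scaling the rows of $X$, the trilinear part of $D$ is $\operatorname{tr}(XYZ)$.

For any polynomial of multiplicative cost at most $\ell$, the derivatives with respect to the entries of $Z$ take at most $3\ell$ multiplications. By induction along that computation, their quadratic parts lie in the span of $3\ell$ products of linear forms. The part of each product that is bilinear in $X,Y$ has rank at most two. So the trilinear part of the polynomial has tensor rank at most $6\ell$. Taking the limit and applying Bini's theorem completes the proof. □

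**THEOREM 3.** *Let $p$ be a stencil of infinite type, let $0\le\theta<1$, and let $N\ge108$. The cost $L$ of any $\theta$-solver for $\mathcal A_N(p)$ satisfies*

$$L\ \ge\ \frac1{18}\left\lfloor\sqrt{N/108}\right\rfloor^{\omega}.$$

*Consequently, if $\omega>2$, a stencil has solvers of cost $N^{1+o(1)}$ if and only if it is of finite type.*

*Proof.* Put $n=\lfloor\sqrt{N/108}\rfloor$ and $m=3n$. Take $W(M)$ from Lemma 4 and $D$ from Lemma 5. Apply Lemma 3 along a sequence $\epsilon_k\to0$, and write $A_k,\Phi_k,\Psi_k$ for the resulting objects.

Since $D\ne0$, we can choose $H_k\in\mathcal A_N(p)$ such that $D(A_k(W(0))+H_k)\ne0$ and $\Phi_k^TH_k\Psi_k\to0$. Define

$$D_k(M)=D\bigl(A_k(W(M))+H_k\bigr),$$

$$P_k(M)=\det\bigl(\Phi_k^T(A_k(W(M))+H_k)\Psi_k\bigr).$$

Each $D_k$ is nonzero, has multiplicative cost at most $3L$, and vanishes wherever $P_k$ does. Also $P_k\to\pm\det M$ coefficientwise. Scale each $D_k$ to have a coefficient vector of norm one. The degrees are bounded, so a subsequence converges to a nonzero polynomial $D_*$.

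Let $M_0$ be singular. The nonzero polynomial $\det(M_0+tI)$ has a root at $t=0$. By Hurwitz's theorem there are $t_k\to0$ with $P_k(M_0+t_kI)=0$ for large $k$. Then $D_k(M_0+t_kI)=0$, and hence $D_*(M_0)=0$.

Lemma 6 with $\ell=3L$ now gives $n^\omega\le18L$. The last assertion follows from this bound and Theorem 1. □

### 4.3. Stencils without an invariant measure

The bound in Theorem 3 is superlinear only if $\omega>2$. For many stencils there is a second obstruction, which does not involve $\omega$.

Let $\Gamma$ be the compact Riemann surface of $p=0$, with one component for each irreducible factor. The coordinates $x,y$ define maps $\pi_1,\pi_2$ from $\Gamma$ to the Riemann sphere, of degrees $n_1=d_2$ and $n_2=d_1$. Write $\pi_{i*}$ for summation over a fiber, with multiplicities. The pullback of a measure is defined by $\int\psi\,d(\pi_i^*\mu)=\int\pi_{i*}\psi\,d\mu$ for continuous $\psi$.

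We say that $p$ *has an invariant measure* if

$$\pi_1^*\mu_1=\pi_2^*\mu_2 \tag{4.4}$$

for some nonzero finite positive measures $\mu_1,\mu_2$. A stencil of finite type has one, namely counting measure on a generic component of its graph. Comparing masses on the components of $\Gamma$ shows that (4.4) forces the ratio $\deg_x/\deg_y$ to be the same for all irreducible factors of $p$.

Let $\sigma$ be normalized spherical area. Start a random walk in the frequency graph at an $x$-vertex $w_0$ with distribution $\sigma$, and move at each step to a uniformly chosen neighbor. Let $\nu_t$ be the distribution of $w_t$. For a Lipschitz function $\varphi$ on the sphere, put

$$u_t(w)=\mathbb E[\varphi(w_t)\mid w_0=w].$$

We write $\|d\varphi\|$ for the conformally invariant $L^2$ norm of the differential. The letters $C,c$ denote positive constants depending only on $p$, and logarithms are to base two. The contraction argument in the next proof is due to Dinh, Kaufmann and Wu [9].

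**LEMMA 7.** *If $p$ has no invariant measure, there is $0<\rho<1$ such that*

$$\|u_t-\nu_t(\varphi)\|_{L^2(\sigma)}\le C\rho^t\|d\varphi\|, \tag{4.5}$$

$$|\nu_{t+2j}(\varphi)-\nu_t(\varphi)|\le C\rho^t\|d\varphi\|,\qquad j\ge0. \tag{4.6}$$

*Moreover, every spherical disc of radius $r<1/2$ has $\nu_t$-measure at most $C/\sqrt{\log(1/r)}$, for all $t$.*

*Proof.* The maps $J_i=n_i^{-1/2}\pi_i^*$ are isometries on square integrable one-forms, with adjoints $n_i^{-1/2}\pi_{i*}$. Suppose that $\|J_1^*J_2\|=1$. Then there are unit forms $\alpha_k,\beta_k$ with $\|J_1\alpha_k-J_2\beta_k\|\to0$. The measures $\pi_1^*|\alpha_k|^2/n_1$ and $\pi_2^*|\beta_k|^2/n_2$ differ by $o(1)$ in total variation. Weak limits of $|\alpha_k|^2/n_1$ and $|\beta_k|^2/n_2$ along a subsequence satisfy (4.4), a contradiction. Choose $\rho$ with $\|J_1^*J_2\|<\rho<1$.

The two transition operators are $K_1=n_1^{-1}\pi_{1*}\pi_2^*$ and $K_2=n_2^{-1}\pi_{2*}\pi_1^*$. They preserve continuous functions with square integrable differential, and they commute with $d$. The finitely many branch points are removable for this purpose. On differentials, $K_1K_2$ acts as $J_1^*J_2J_2^*J_1$. Hence $\|du_t\|\le C\rho^t\|d\varphi\|$, and the Poincaré inequality gives (4.5).

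On each component of $\Gamma$, the mean of $\pi_2^*\varphi$ with respect to $\pi_2^*\sigma$ is $\sigma(\varphi)$. Both $\pi_1^*\sigma$ and $\pi_2^*\sigma$ have bounded densities. By the Poincaré inequality on that component, the mean with respect to $\pi_1^*\sigma$ differs from $\sigma(\varphi)$ by at most $C\|d\varphi\|$. Averaging over the components gives

$$|\sigma(K_1\varphi)-\sigma(\varphi)|\le C\|d\varphi\|.$$

The same holds for $K_2$, and for all continuous functions with square integrable differential.

Since $u_{t+2}=K_1K_2u_t$, summing a geometric series proves (4.6). It also gives $\nu_t(\varphi)\le\sigma(\varphi)+C\|d\varphi\|$ for all $t$. For the last assertion, apply this to the logarithmic cutoff between radii $r$ and $\sqrt r$, which has $\|d\varphi\|^2\le C/\log(1/r)$. □

**LEMMA 8.** *Suppose that $p$ has no invariant measure. For $n\ge2$ there is $\Delta\in(0,1/2)$, with $\log(1/\Delta)=O(\log^3n)$, such that the following holds for every $0<\delta<\Delta$. There are lists $\xi_1,\dots,\xi_n$ and $\eta_1,\dots,\eta_n$ in $\mathbb C$, each with mutual distances at least $\Delta$. There are also $n^2$ vertex-disjoint simple paths of length $O(\log(1/\delta))$. Path $(k,l)$ joins an $x$-vertex within $\delta$ of $\xi_k$ to a $y$-vertex within $\delta$ of $\eta_l$.*

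*Proof.* We work with spherical distances, and first show that $\nu_t$ cannot concentrate on $n$ small discs. The critical points of $\pi_1,\pi_2$ have finite order. Hence there is a finite set $S$ such that the branch taking $w_j$ to $w_{j+1}$ has spherical derivative at least $c\operatorname{dist}(w_j,S)^C$.

Let $t_0\ge1$. By the last assertion of Lemma 7, with probability at least $7/8$ all of $w_0,\dots,w_{t_0}$ stay at distance at least $2^{-Ct_0^2}$ from $S$. In that event the branch taking $w_0$ to $w_{t_0}$ has derivative at least $2^{-Ct_0^3}$. At most $C^{t_0}$ walks of this length end at a given point. Change of variables therefore gives, for every Borel set $E$,

$$\nu_{t_0}(E)\le\tfrac18+2^{Ct_0^3}\sigma(E).$$

Take $t_0=\lceil C\log n\rceil$ with $C$ large. Choose $\Delta$, with $\log(1/\Delta)$ a large multiple of $t_0^3$, so that any union of $n$ discs of radius $4\Delta$ has measure at most $1/4$ under both $\nu_{t_0}$ and $\nu_{t_0+1}$. There is a cutoff $0\le\varphi\le1$, supported in this union and equal to one on the concentric discs of radius $2\Delta$, with $\|d\varphi\|=O(\sqrt n)$. By (4.6),

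$$\nu_t(\text{any union of }n\text{ discs of radius }2\Delta)\le\tfrac12,\qquad t\ge t_0. \tag{4.7}$$

Fix $t\ge t_0$ and cover the sphere by $O(\delta^{-2})$ discs of radius $\delta/2$. Call a disc *heavy* if its $\nu_t$-measure is at least $c\delta^2$. For small $c$, the other discs have total measure at most $1/8$. By Lemma 7, a fixed neighborhood of infinity also has measure at most $1/8$. Using (4.7), we can therefore select, one at a time, $n$ heavy discs that meet the complement of this neighborhood and whose centers are at least $\Delta$ apart.

For a selected disc, take a nonnegative cutoff equal to one on it, supported in the concentric disc of radius $\delta$, with $\|d\varphi\|\le C$. By (4.5),

$$\sigma\{u_t=0\}\le C\rho^{2t}\delta^{-4}\le\tfrac13$$

once $t\ge C\log(1/\delta)$. The larger disc can then be reached in $t$ steps from a set of starting points of measure at least $2/3$.

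Make this selection for an even $t=O(\log(1/\delta))$ to obtain the centers $\xi_k$, and for $t+1$ to obtain the $\eta_l$. For each pair $(k,l)$, a set of positive measure has walks to both discs. Components of the graph are countable, so we can choose generic starting points in $n^2$ different components. Join the two walks from each point and erase loops.

For small $\Delta$ the selected discs lie in a fixed bounded region, where spherical and Euclidean distances are comparable. Changing $\delta$ and $\Delta$ by constant factors completes the proof. □

**THEOREM 4.** *Let $p$ be a stencil with no invariant measure. Fix a square sparsity pattern with $n\ge2$ positions and a number $\tau\ge\log^3n$. There is a procedure, with stored constants depending only on $p$, $\tau$ and the pattern, which has the following property. Given $b$ and a matrix $M$ with this pattern such that $\|M\|\le1$ and $\|M^{-1}\|\le2^\tau$, it returns $\tilde u$ with*

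$$\|\tilde u-M^{-1}b\|\le2^{-\tau}\|b\|.$$

*It uses one exact solution of a nonsingular system in $\mathcal A_N(p)$, where $N=O(n\tau)$, and $O(n\tau\log^2(n\tau))$ other operations.*

*Proof.* The order $m$ of $M$ is at most $n$. Apply Lemma 8 with $\delta=2^{-2\beta\tau}\Delta$, where $\beta$ is a large constant. For each position $(k,l)$ in the pattern, write its path as

$$x^0,\ y^1,\ x^1,\ \dots,\ y^t,\ x^t,\ y^{t+1}.$$

Label the endpoints by $k$ and $l$, and give every interior vertex a new label. There are then $N$ row labels and $N$ column labels. Both $N$ and the number of edges are at most $N_*=C\beta n\tau$.

Give weight $M_{kl}$ to the edge $(x^0,y^1)$. For $1\le j\le t$, give weight $1$ to $(x^j,y^j)$ and weight $-1$ to $(x^j,y^{j+1})$. Let $W$ be the matrix of these weights $w_e$, indexed by the labels. In $Wu=(b,0)$ the interior equations copy $u_l$ along the path, so the first $m$ unknowns are $M^{-1}b$. Summing along the paths for a general right-hand side gives $\|W^{-1}\|\le N_*^C2^\tau$.

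For $k\le m$ and for each interior $x$-vertex $a$, put

$$\chi_k(x)=\frac{r_k}{r_k-(x-\xi_k)},\qquad \chi_a(x)=\frac{\epsilon}{x-a}.$$

Here $|r_k|=\sqrt{\delta\Delta}$, and the argument of $r_k$ is chosen so that $\xi_k+r_k$ is not a vertex of a path. Let $Q$ be the monic polynomial with these $N$ distinct poles as roots. Let $\Phi$ have the coefficient vectors of the polynomials $Q\chi$ as columns.

At an interior vertex $x$, the vector $\Phi^Tv(x)$ is a nonzero multiple of the coordinate vector of its label. At an endpoint with label $k$, we have $\chi_k(x)=1+O(2^{-\beta\tau})$. All the other functions are $O(2^{-\beta\tau})$ there, provided $\epsilon$ is small enough. Thus each $x$-vertex has a scalar $\gamma(x)$ for which $\gamma(x)\Phi^Tv(x)$ is entrywise within $O(2^{-\beta\tau})$ of the coordinate vector of its label.

Construct $\Psi$ and $\gamma'$ likewise for the $y$-vertices, and put

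$$A=\sum_ew_e\gamma(x_e)\gamma'(y_e)\,v(x_e)v(y_e)^T\in\mathcal A_N(p).$$

Then $\|\Phi^TA\Psi-W\|\le N_*^C2^{-\beta\tau}$. For large $\beta$ the Neumann series shows that $A$ is nonsingular and

$$\|\Psi^{-1}A^{-1}\Phi^{-T}-W^{-1}\|\le2^{-\tau}.$$

Return the first $m$ entries of $\Psi^{-1}A^{-1}\Phi^{-T}(b,0)$. The matrices $\Phi^{-1}$ and $\Psi^{-1}$ are Vandermonde matrices with scaled rows, and the frame of $A$ requires $O(1)$ transposed Vandermonde products. This gives the operation count. □

We do not bound the time needed to find the stored constants, or the condition number of $A$. For comparison, conjugate gradients on the normal equations takes $O(n^2)$ exact operations for a general sparse system, and a bound with the same power of $n$ has recently been obtained in bit complexity [14].

## 5. Examples

Four examples show where the dividing line falls.

**Example 1. Extensions of the Toeplitz-plus-Hankel class.** Let $p$ be a stencil divisible by $(x-y)(xy-1)$. If $f(x)=g(y)$ on its curve, the first factor gives $f=g$, and the second gives $f(x)=f(1/x)$. Hence $p$ is of finite type exactly when it divides the numerator of

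$$R(x+1/x)-R(y+1/y)$$

for a nonconstant rational function $R$. These extensions have $O(N\log^2N)$ solvers. All others are subject to Theorem 3.

**Example 2. Modulated summands.** Let $\zeta\ne0,1$. The matrices $t_{i-j}+\zeta^ih_{i+j}$ have stencil $(xy-1)(x-\zeta y)$. It is of finite type for every $\zeta$, with $f(x)=x+\zeta/x$ and $g(y)=\zeta y+1/y$.

The matrices $t_{i-j}+\zeta^it'_{i-j}$ have stencil $(xy-1)(xy-\zeta)$. Finite type is now equivalent to the existence of a nonconstant rational $g$ with $g(\zeta y)=g(y)$. So this class has a superfast solver when $\zeta$ is a root of unity, and needs $\Omega(N^{\omega/2})$ operations otherwise.

**Example 3. Waves with different speeds.** For coprime positive integers $a,b$, the matrices $t_{i-j}+h_{ai+bj}$ have stencil $(xy-1)(x^b-y^a)$. If $a\ne b$, the factors have different degree ratios. There is then no invariant measure, and Theorems 2, 3 and 4 all apply. The Toeplitz-plus-Hankel case $a=b=1$ is the only member of this family of finite type.

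**Example 4. Sums of first-order classes.** Let the curve be a union of graphs $y=\gamma_k(x)$ of distinct Möbius maps. Finite type means that a nonconstant rational function is invariant under all $\gamma_k\gamma_1^{-1}$. This holds exactly when these maps generate a finite group.

Matrices obeying Pascal's rule $A_{i+1,j+1}=A_{i+1,j}+A_{i,j+1}$ correspond to $x/(x-1)$. Together with $1/x$, this map generates a group of order six. Adding $A_{ij}$ to the right-hand side gives Delannoy's rule and the map $(x+1)/(x-1)$. Together with $1/x$, it generates a group of order eight. Either kind of matrix can therefore be added to a Toeplitz-plus-Hankel matrix without losing the $O(N\log^2N)$ bound.

If both are added, the group contains $x\mapsto2x-1$. A finite invariant measure must then be supported on $\{1,\infty\}$. Invariance under $1/x$ excludes $\infty$, and invariance under $x/(x-1)$ then excludes $1$. Theorems 2, 3 and 4 apply to this sum of four classes.

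## 6. Conclusion

The pairing of the frequencies $z$ and $1/z$, which makes the Toeplitz-plus-Hankel preconditioner easy to invert, is an instance of a general criterion. For a difference equation without repeated or univariate factors, finite groups of coupled frequencies give displacement structure and an $O(N\log^2N)$ solver. Infinite groups exclude every invertible displacement operator and force a worst-case cost of $\Omega(N^{\omega/2})$.

Two cases are not settled here. One is a polynomial with a repeated factor whose squarefree part is of finite type, such as $(xy-1)^2$. The other is the corresponding classification for well-conditioned systems in finite precision.
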